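# A Short Proof of the Order Conditions for Weighted-Newton Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouarit, Souissi and Ziani gave conditions on an operator weight $G$ under which a weighted-Newton method for $f(x)=0$ converges locally, with order at least $n\ge2$, to a nonsingular root in a Banach space. We prove their theorem by subtracting two Taylor expansions, with no induction and no derivative of the iteration function. We assume that $f$ and $G$ are of class $C^{n-1}$ and that $f^{(n-1)}$ is Lipschitz near the root. The same formula shows that the conditions are necessary. We then obtain the orders of their cubic and fourth order families, for Lipschitz $f''$ and $f^{(3)}$ respectively, from one comparison with two Newton steps.

**Mathematics Subject Classification:** 65J15, 49M15

**Keywords:** Nonlinear equations, Weighted-Newton method, Order of convergence, Jarratt method, Banach spaces

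## 1 Introduction

Consider a mapping $f:\Omega\to E$, where $\Omega$ is open in a Banach space $E$, and a root $x^*$ of $f$ at which $f'(x^*)$ has a bounded inverse. A weight $G:\Omega\to L(E)$ defines the iteration

$$x^{k+1}=F(x^k),\qquad F(x)=x-f'(x)^{-1}G(x)f(x). \tag{1}$$

The main theorem of Ouarit, Souissi and Ziani [8, Theorem 2.2] states that, for sufficiently smooth $f$ and $G$, this iteration has local order at least $n\ge 2$ whenever

$$[(G-iI)f]^{(i)}(x^*)=0,\qquad i=1,\dots,n-1. \tag{2}$$

**Remark 1.1** Throughout, $h=x-x^*$, and all $O$-estimates are in norm as $h\to0$. We say that an iteration function $F$, defined near $x^*$, has *order at least $n\ge2$* if

$$\|F(x)-x^*\|\le c\|h\|^n$$

near $x^*$ for some constant $c$. This estimate includes local convergence. Indeed, on a small ball about $x^*$ whose radius satisfies $c\rho^{n-1}\le1/2$, each step at least halves the error. Iterates starting there stay in the ball and converge to $x^*$, with $\|x^{k+1}-x^*\|\le c\|x^k-x^*\|^n$. Since roots are fixed points of (1), $x^*$ is the only root in the ball.

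Scalar weights go back at least to Gander [3]. The fourth order methods considered below descend from Jarratt's method [5], whose Banach space versions are studied in [1, 2]. The order of a particular method is commonly found by expanding each of its stages about the root, as in [9]. George et al. [4] treat Jarratt-like methods in Banach spaces under assumptions on the first three derivatives only. For the general condition (2), the only earlier proof we know is that of [8]. It differentiates the identity $f'(x)F(x)=f'(x)x-G(x)f(x)$ repeatedly, shows by induction that the derivatives of $F$ vanish at $x^*$, and then applies Taylor's formula to $F$.

Our proof uses the same identity but needs neither the derivatives of $F$ nor the induction. It extends to every order the textbook proof of quadratic convergence of Newton's method [7], in which the factor $f'(x)^{-1}$ is taken out of the error and merely bounded. For the explicit families we combine two familiar ideas: approximating a double Newton step (see [6] for a scalar example), and writing the residual as an integral. This replaces the computation of the derivatives of the weights in [8, Lemmas 3.2, 3.3, 4.3 and 4.5]. The methods and their orders are due to the authors cited; the contribution here is the shorter proofs.

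Section 2 contains the complete proof of the main theorem and its converse. Sections 3 and 4 recover the remaining theorems of [8], on orders three and four. For numerical tests of these algorithms, see [8, Section 5].

## 2 The general order conditions

We write $h^i$ for the $i$-tuple $(h,\dots,h)$. The notation $f\in C^{m,1}$ means that, near $x^*$, $f$ is of class $C^m$ and $f^{(m)}$ is Lipschitz. In particular $C^n\subset C^{n-1,1}$, so the functions $f\in C^p$, $p\ge n$, of [8] are covered. By continuity, $f'(x)$ is invertible near $x^*$, and both $f'(x)$ and $f'(x)^{-1}$ are uniformly bounded there.

We use Taylor's formula in the following form. If $u$ is of class $C^m$, $m\ge0$, near the segment $[a,a+v]$, and $\|u^{(m)}(a+tv)-u^{(m)}(a)\|\le K\|v\|$ for $0\le t\le1$, then

$$\Big\|u(a+v)-\sum_{i=0}^{m}\frac{1}{i!}u^{(i)}(a)v^i\Big\|\le K\|v\|^{m+1}. \tag{3}$$

When $f\in C^{n-1,1}$ and $G\in C^{n-1}$, this applies at $a=x^*$ to $u=f'$ with $m=n-2$. It also applies to $u=Gf$ with $m=n-1$: every term of $(Gf)^{(n-1)}(x)$ given by the product rule is Lipschitz, except possibly $G^{(n-1)}(x)f(x)$, and that term is $O(\|h\|)$ because $f(x^*)=0$.

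**Theorem 2.1** *Let $n\ge2$, $f\in C^{n-1,1}$ and $G\in C^{n-1}$. Iteration (1) has order at least $n$ if and only if (2) holds.*

**Proof.** Since $(Gf)(x^*)=0$, Taylor's formula gives

$$f'(x)h=\sum_{i=1}^{n-1}\frac{i}{i!}f^{(i)}(x^*)h^i+O(\|h\|^n),\qquad 
G(x)f(x)=\sum_{i=1}^{n-1}\frac{1}{i!}(Gf)^{(i)}(x^*)h^i+O(\|h\|^n).$$

By (1), the difference of the left sides is $f'(x)(F(x)-x^*)$. Therefore

$$f'(x)\big(F(x)-x^*\big)=-\sum_{i=1}^{n-1}\frac{1}{i!}\,[(G-iI)f]^{(i)}(x^*)\,h^i+O(\|h\|^n). \tag{4}$$

Under (2) the sum vanishes. As $f'(x)^{-1}$ is bounded, $F(x)-x^*=O(\|h\|^n)$.

Conversely, suppose that $F(x)-x^*=O(\|h\|^n)$, and put $h=te$ with $e\in E$ fixed. The sum in (4) is then a polynomial in $t$ of degree less than $n$ which is $O(|t|^n)$, so its coefficients are zero. A symmetric multilinear mapping that vanishes on the diagonal is zero, and (2) follows. ∎

## 3 Cubic weighted-Newton methods

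We first spell out (2) for $n=3$, which gives [8, Theorem 3.1] and its converse.

**Theorem 3.1** *Let $f\in C^{2,1}$ and $G\in C^2$. Iteration (1) has order at least three if and only if*

$$G(x^*)=I,\qquad [G'(x^*)e]f'(x^*)e=\tfrac12f''(x^*)e^2\quad\text{for all }e\in E. \tag{5}$$

**Proof.** Put $f_j=f^{(j)}(x^*)e^j$ and $G_j=G^{(j)}(x^*)e^j$. By the product rule along the line $x^*+te$, and since $f_0=0$, the first two conditions in (2) read

$$G_0f_1=f_1,\qquad G_0f_2+2G_1f_1=2f_2\qquad\text{for all }e\in E.$$

As $f'(x^*)$ is onto, the first says that $G_0=I$. The second then says that $G_1f_1=\frac12f_2$. ∎

For the explicit families we need not differentiate any weight. Fix a real number $\mu\ne0$ and set

$$s=-f'(x)^{-1}f(x),\qquad y=x+\mu s,\qquad T=\frac1\mu\big(f'(x)^{-1}f'(y)-I\big). \tag{6}$$

When $f'$ is Lipschitz, both $s$ and $T$ are $O(\|h\|)$. The next lemma expresses the root in terms of these two quantities. It serves for both orders.

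**Lemma 3.2** *Suppose that $n=3$, or that $n=4$ and $\mu=2/3$. If $f\in C^{n-1,1}$, then*

$$x^*=x+\big(I-\tfrac12T+\tfrac12T^2\big)s+O(\|h\|^n). \tag{7}$$

**Proof.** Newton's method is quadratic, by Theorem 2.1 with $G=I$ and $n=2$. Two Newton steps from $x$ thus give $x^*$ up to $O(\|h\|^4)$. With $P(t)=f'(x)^{-1}f'(x+ts)$, this reads

$$x^*=x+s-P(1)^{-1}r+O(\|h\|^4),\qquad r=f'(x)^{-1}f(x+s)=\int_0^1(P(t)-I)s\,dt. \tag{8}$$

Apply (3) to $f'$ at $x$, with $m=n-2$. Uniformly for $|t|\le\max(1,|\mu|)$,

$$P(t)=I+tB+t^2C+O(\|h\|^{n-1}),$$

where the operators $B=O(\|h\|)$ and $C=O(\|h\|^2)$ do not depend on $t$, and $C=0$ if $n=3$. Taking $t=\mu$ gives $T=B+\mu C+O(\|h\|^{n-1})$. Since $C=0$ or $\mu=2/3$,

$$r=\big(\tfrac12B+\tfrac13C\big)s+O(\|h\|^n)=\tfrac12Ts+O(\|h\|^n).$$

Moreover $P(1)=I+T+O(\|h\|^2)$, so $P(1)^{-1}=I-T+O(\|h\|^2)$. Substituting in (8) and using $Ts=O(\|h\|^2)$ yields (7). ∎

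In the notation (6), the two cubic families of [8, Theorem 3.4], with real parameter $\lambda\neq0$, are

$$F(x)=x+(1-\lambda)s+\lambda f'(x)^{-1}f'(y)s,\qquad \mu=-\frac1{2\lambda}, \tag{9}$$

$$F(x)=x+(1-\lambda)s+\lambda f'(y)^{-1}f'(x)s,\qquad \mu=\frac1{2\lambda}. \tag{10}$$

In (10) we read the factor $f''(y^k)^{-1}$ of [8, (23)] as $f'(y^k)^{-1}$, in agreement with the weight from which that formula is derived.

**Theorem 3.3** *If $f\in C^{2,1}$, then (9) and (10) have order at least three for every real $\lambda\ne0$.*

**Proof.** The two iterations have the form $F(x)=x+Ws$ with

$$W=(1-\lambda)I+\lambda(I+\mu T)^{\pm1}=I-\tfrac12T+O(\|h\|^2),$$

the upper sign corresponding to (9). Lemma 3.2 with $n=3$ gives $F(x)-x^*=O(\|h\|^3)$. ∎

## 4 Fourth order weighted-Newton methods

The case $n=4$ of Theorem 2.1 gives [8, Theorem 4.1] and its converse.

**Theorem 4.1** *Let $f\in C^{3,1}$ and $G\in C^3$. Iteration (1) has order at least four if and only if (5) holds and, for all $e\in E$,*

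$$[G''(x^*)e^2]f'(x^*)e+[G'(x^*)e]f''(x^*)e^2=\tfrac23f^{(3)}(x^*)e^3. \tag{11}$$

**Proof.** In the notation of the proof of Theorem 3.1, the third condition in (2) is $G_0f_3+3G_1f_2+3G_2f_1=3f_3$. With $G_0=I$, this is (11). ∎

Now take $\mu=2/3$ in (6). The family of [8, Theorem 4.6] is

$$F(x)=x+\alpha s+\beta f'(x)^{-1}f'(y)s-\big(\gamma f'(x)+\delta f'(y)\big)^{-1}f(x), \tag{12}$$

where

$$\alpha=\frac{7\theta^2-3\theta-2}{4\theta^2},\qquad \beta=\frac{3(1-\theta)}{4\theta},\qquad \gamma=\theta^2(2-3\theta),\qquad \delta=3\theta^3.$$

**Theorem 4.2** *If $f\in C^{3,1}$, then for every real $\theta\ne0$ the iteration (12) is defined near $x^*$ and has order at least four.*

**Proof.** From $f'(y)=f'(x)(I+\frac23T)$ we get

$$\gamma f'(x)+\delta f'(y)=2\theta^2f'(x)(I+\theta T),$$

which is invertible for small $h$. Since $\alpha+\beta=1-1/(2\theta^2)$, we have $F(x)=x+Ws$ with

$$W=\Big(1-\frac1{2\theta^2}\Big)I+\frac{1-\theta}{2\theta}\,T+\frac1{2\theta^2}(I+\theta T)^{-1}=I-\tfrac12T+\tfrac12T^2+O(\|h\|^3),$$

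by the geometric series. Lemma 3.2 with $n=4$ gives $F(x)-x^*=O(\|h\|^4)$. ∎

**Remark 4.3** Every member of (12), including Jarratt's method ($\theta=1$), thus agrees with two Newton steps up to $O(\|h\|^4)$. The value $\mu=2/3$ is the interior node of the classical Radau rule $\int_0^1p(t)\,dt=\frac14p(0)+\frac34p(\frac23)$, which is exact for quadratic polynomials. Applied to the integral in (8), this rule gives $\frac12Ts$.
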